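# Frequency-Weighted Extended Balanced Truncation with Nonsymmetric Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand and Sandberg bounded the frequency-weighted error of extended balanced truncation using symmetric block-diagonal Gramians. For all stable plants and weights, we prove this bound, and stability of the reduced model, for a larger set of Gramians that need not be symmetric. We give such Gramians in closed form for scalar weights that do not vanish on the unit circle and whose minimum-phase group delay is at most half a sample. The error is then at most twice the sum of the discarded weighted Hankel singular values, the first of which is a lower bound for every stable model of the same order. Over this class no reduction method achieves a factor below two, and over the class defined by any larger delay no finite factor exists. Finally, for every minimal plant, we give weights for which the symmetric bound exceeds the new one by an arbitrarily large factor.

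## 1. Introduction

Balanced truncation reduces the order of a stable linear time-invariant plant with a two-sided guarantee. Its error is at most twice the sum of the discarded Hankel singular values, and no model of the same order has an error below the largest of them (Enns, 1984; Glover, 1984). Such guarantees matter because exact minimization of the error is NP-hard (Ghane and Hassibi, 2026). This paper studies their frequency-weighted (FW) counterpart.

The FW method of Enns (1984) can lose stability. Its error bound (Kim et al., 1995) involves more than the discarded singular values, and no constant multiple of their sum bounds the error (Van Gestel et al., 2001). Wang et al. (1999) restore stability, with a bound that contains norms of the weights. In a second line of work, Latham and Anderson (1985) introduced weighted Hankel singular values, which bound the optimal error from below. The associated upper bound of Anderson (1986) carries a factor that depends on the weight; see also Zhou (1995). Al-Saggaf and Franklin (1988) obtained a-priori bounds for simple first-order weights.

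A third approach balances block-diagonal solutions of Lyapunov inequalities (LIs) (Zhou et al., 1995; Oh and Kim, 2002). Sandberg (2010) showed that the slack matrices in the extended LIs of de Oliveira et al. (2002) can be balanced instead, and Anand and Sandberg (2025) developed this into an FW error bound. The extended LIs allow nonsymmetric slack matrices, but these error bounds assume symmetry, as does the continuous-time (CT) bound of Borja et al. (2023). Anand and Sandberg also found their bound conservative, and left the reason open. Working in discrete time (DT), we contribute the following.

1. For arbitrary stable weights, we prove the bound of Anand and Sandberg (2025, Theorem 3) without symmetry, and with only one zero block in each slack matrix. We also admit frequency-dependent multipliers and a shift of the input matrix (Theorems 1 and 2).
2. For nonvanishing scalar weights of any order that satisfy a group-delay condition, we construct such Gramians from two Lyapunov equations. They recover the two-sided guarantee above, with no weight-dependent factor and no additional states (Theorem 3).
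3. We prove that the factor two and the delay threshold of half a sample are both sharp, whatever reduction method is used (Theorem 4).
4. We show that the symmetric bound is bounded below in terms of the peak gains of the weights. For every minimal plant, its ratio to the new bound is unbounded over the weights (Proposition 1).

*Outline:* Section 2 states the problem and the known bounds. Section 3 contains the main results. Section 4 treats sharpness, conservatism, other weights and CT plants. Sections 5 and 6 give examples and conclusions.

*Notation:* $\mathbb T$ is the unit circle, $M^*$ is the conjugate transpose, and $\mathrm{He}(M)=M+M^*$. The Euclidean norm is $|\cdot|$, the extreme singular values are $\bar\sigma$ and $\underline\sigma$, and $\|F\|_\infty=\max_{z\in\mathbb T}\bar\sigma(F(z))$. The Hankel singular values of a stable realization are $\sigma_k(A,B,C)$, in decreasing order. The Hankel operator of a function on $\mathbb T$ is formed from its coefficients of $z^{-1},z^{-2},\dots$. A real rational scalar $w$ is *minimum phase* if $w$ and $1/w$ are proper and stable.

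## 2. Problem description

The plant has $n$ states, $m$ inputs, $p$ outputs and transfer function
$$G(z)=D+C(zI-A)^{-1}B. \tag{1}$$
The weights $W_i$ and $W_o$ have realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$. All these matrices are real, and the following holds throughout.

**Assumption 1.** All eigenvalues of $A$, $A_i$ and $A_o$ lie in the open unit disc. ◁

For $0\le r<n$, we seek a stable model $G_r$ of order at most $r$ with a small error
$$\gamma_e=\|W_o(G-G_r)W_i\|_\infty . \tag{2}$$
The infimum of (2) over all real such models is denoted by $\gamma_r^\star$.

### 2.1 Known upper and lower bounds

Order the states as output weight, input weight, plant, and put
$$\tilde A=\begin{bmatrix}A_o&0&B_oC\\0&A_i&0\\0&BC_i&A\end{bmatrix},\quad \tilde B=\begin{bmatrix}0\\B_i\\BD_i\end{bmatrix},\quad \tilde C=\begin{bmatrix}C_o&0&D_oC\end{bmatrix}. \tag{3}$$
With symmetric $\tilde P$ and $\tilde Q$, the extended LIs are
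$$\begin{bmatrix}\tilde P&\tilde A\tilde R&\tilde B\\ \tilde R^T\tilde A^T&\tilde R+\tilde R^T-\tilde P&0\\ \tilde B^T&0&I\end{bmatrix}\succ0, \tag{4}$$
$$\begin{bmatrix}\tilde N+\tilde N^T-\tilde Q&\tilde N\tilde A&0\\ \tilde A^T\tilde N^T&\tilde Q&\tilde C^T\\0&\tilde C&I\end{bmatrix}\succ0. \tag{5}$$
Anand and Sandberg (2025, Theorems 2 and 3) show that there are symmetric solutions $\tilde R=\mathrm{diag}(R_{oi},R)$ and $\tilde N=\mathrm{diag}(N_{oi},N)$ with $R,N\in\mathbb R^{n\times n}$, and that balancing $R$ and $N$ gives
$$\gamma_e\le\gamma_{eb}:=2\sum_{k>r}\sqrt{\lambda_k(RN)}, \tag{6}$$
with the eigenvalues in decreasing order.

We use the lower bound in the following setting, where the weights are scalar and the plant may be multivariable.

**Assumption 2.** The realization $(A,B,C)$ is minimal, $W_i=w_iI$, $W_o=w_oI$, and $w_ow_i$ has no zeros on $\mathbb T$. ◁

Let $w$ be minimum phase with $|w|=|w_ow_i|$ on $\mathbb T$. Then $f(z)=w(1/z)$ is analytic and zero-free on the closed unit disc. The *weighted Hankel singular values* are $\tau_k=\sigma_k(A,f(A)B,C)$, and (Latham and Anderson, 1985)
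$$\tau_{r+1}\le\gamma_r^\star . \tag{7}$$
Indeed, the Hankel operator of $fG$ has singular values $\tau_k$, that of $fG_r$ has rank at most $r$, and their difference has norm at most $\gamma_e$.

## 3. Extended balanced truncation without symmetry

We replace (4) and (5) by two conditions on the plant states, imposed separately at each frequency.

**Definition 1.** Let $K\in\mathbb R^{n\times m}$ and $B_K(z)=B+(zI-A)K$. Matrices $R,N\in\mathbb R^{n\times n}$ form a *Gramian pair with shift $K$* if, for every $z\in\mathbb T$, there are $\mu,\nu\in\mathbb C$ with $|\mu\nu|\le1$ and
$$\mathrm{He}\big(\mu(zI-A)R\big)\succ B_K(z)W_i(z)W_i(z)^*B_K(z)^*, \tag{8}$$
$$\mathrm{He}\big(\nu N(zI-A)\big)\succ C^TW_o(z)^*W_o(z)C. \tag{9}$$

The first result shows that the extended LIs produce Gramian pairs under much weaker restrictions than those behind (6). Proofs are collected in the appendix.

**Theorem 1.** Let (4) and (5) hold, and partition $\tilde R$ and $\tilde N$ as $\tilde A$ is partitioned in (3). If $\tilde R_{32}=0$ and $\tilde N_{13}=0$, then $(\tilde R_{33},\tilde N_{33})$ is a Gramian pair with $K=0$ and $\mu=\nu=\bar z$. □

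In particular, Gramian pairs always exist. A nonsymmetric pair cannot in general be diagonalized by a state transformation. It can be made triangular, and this suffices for the error bound.

**Theorem 2.** Let $(R,N)$ be a Gramian pair with shift $K$. Let the columns of $V\in\mathbb C^{n\times r}$ be a basis of an invariant subspace of $RN^T$, and let $\lambda_{r+1},\dots,\lambda_n$ be the remaining eigenvalues of $RN^T$, with multiplicity. Then $U=(V^*R^{-T}V)^{-1}V^*R^{-T}$ is well defined. The model $G_r$ with
$$\begin{aligned}A_r&=UAV,& B_r&=U(B-AK)+A_rUK,\\ C_r&=CV,& D_r&=D-C(I-VU)K\end{aligned} \tag{10}$$
has a Schur stable $A_r$, and
$$\|W_o(G-G_r)W_i\|_\infty\le2\sum_{k>r}|\lambda_k|^{1/2}. \tag{11}$$
The model is real when $V$ is real. □

For the symmetric solutions of Section 2.1, keeping the $r$ largest eigenvalues turns (11) into (6). The best bound (11) is therefore never larger than the best bound (6).

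**Remark 1.** The DT form of the bound of Wang et al. (1999) is also a special case. There, $P,Q\succ0$ are the Gramians of a system $(A,B',C')$ with $B=B'L_i$ and $C=L_oC'$. Since
$$\mathrm{He}((I-\bar zA)P)=P-APA^T+(I-\bar zA)P(I-\bar zA)^*,$$
and dually for $Q$, the matrices $\|L_iW_i\|_\infty^2P$ and $\|W_oL_o\|_\infty^2Q$, if nonzero, form a Gramian pair with $K=0$ and $\mu=\nu=\bar z$. ◁

We now use the added freedom to bring the numbers $\tau_k$ of (7) into (11). Under Assumption 2, let $g(\theta)=-\frac{d}{d\theta}\arg w(e^{j\theta})$ be the group delay of $w$. Consider the condition that, for some $a\in(-1,1)$,
$$g(\theta)\le\frac{1-a^2}{2|e^{j\theta}-a|^2}\qquad\text{for all }\theta. \tag{12}$$
For $a=0$ it says that the delay is at most half a sample. No lower bound on $g$ is imposed.

**Theorem 3.** Let Assumption 2 and (12) hold. Put $h(z)=(1-az)f(z)$ and $\hat B=(I-aA)^{-1}B$, and let $P=APA^T+\hat B\hat B^T$ and $Q=A^TQA+C^TC$. Then
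$$R=Ph(A)^T,\qquad N=h(A)^TQ \tag{13}$$
is a Gramian pair with shift $K=-a\hat B$. The matrix $RN^T$ has a real eigenbasis, with eigenvalues $\tau_1^2,\dots,\tau_n^2$. For every $r<n$, the first $r$ eigenvectors give a real stable model (10) with
$$\tau_{r+1}\le\gamma_r^\star\le\gamma_e\le2\sum_{k>r}\tau_k. \tag{14}$$
In particular, $\gamma_e\le2(n-r)\gamma_r^\star$. □

**Remark 2.** Condition (12) holds strictly for
$$f(z)=\frac{\prod_l(1-b_lz)^{\alpha_l}}{1-az},\qquad |b_l|<1,\quad \alpha_l\ge0,\quad \sum_l\alpha_l\le1,$$
because $\mathrm{Re}\,\frac{-bz}{1-bz}<\frac12$ for $|b|<1$ and $z\in\mathbb T$. It therefore persists when the numerator is replaced by a Taylor polynomial of high degree. Thus it admits weights of any order and any dynamic range. For first-order weights, the idea of absorbing the weight into $B$ goes back to Al-Saggaf and Franklin (1988). Products of a Gramian with a first-order function of $A$ occur in the solvability proofs of Borja et al. (2023). ◁

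**Algorithm 1** (FW truncation with nonsymmetric Gramians).

1. If Assumption 2 and (12) hold, take $R,N,K$ from Theorem 3. Otherwise solve (4) and (5) with $\tilde R_{32}=0$ and $\tilde N_{13}=0$, and use Theorem 1.
2. Compute a real Schur form of $RN^T$, with eigenvalues ordered by decreasing modulus.
3. Use (11) to choose an order $r$ that does not split a $2\times2$ block.
4. Let $V$ consist of the first $r$ Schur vectors, and return (10).

## 4. Discussion

We first show that Theorem 3 is sharp and compare it with (6). We then turn to weights outside (12) and to CT plants.

### 4.1 Sharpness of the factor and of the delay

Let $c_r(\bar g)$ be the supremum of $\gamma_r^\star/\sum_{k>r}\tau_k$ over all plants of order $n>r$ and all weights that satisfy Assumption 2 and $\max_\theta g(\theta)\le\bar g$. This is the best factor that any reduction method can guarantee over that class.

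**Theorem 4.** For every $r\ge0$, we have $c_r(1/2)=2$, and $c_r(\bar g)=\infty$ for all $\bar g>1/2$. □

Theorem 4 concerns classes of weights. It does not say that (14) fails for each individual weight that violates (12).

### 4.2 Conservatism of the symmetric bound

With $\mu=\nu=\bar z$, the left sides of (8) and (9) are affine in the real and imaginary parts of $z$. A peak of a weight at one frequency then constrains them throughout the unit disc, however narrow the peak is.

**Proposition 1.** Let $(R,N)$ be a symmetric Gramian pair with $K=0$ and $\mu=\nu=\bar z$, such as any pair in (6) or Remark 1.

(a) For all $z_0,z_1\in\mathbb T$ and all $k$,
$$\sqrt{\lambda_k(RN)}\ge\tfrac18\,\sigma_k\big(A/2,\;BW_i(z_0),\;W_o(z_1)C\big).$$

(b) Fix a minimal plant, an order $r<n$, and a minimum-phase $w_0$ with group delay at most $1/2$. For $0<a<1$, let $W_o=I$ and $W_i=\frac{(1-a)z}{z-a}w_0(z)I$. Then every such pair satisfies
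$$2\sum_{k>r}\sqrt{\lambda_k(RN)}\ge\tfrac14|w_0(1)|\sum_{k>r}\sigma_k(A/2,B,C)>0,$$
whereas Theorem 3 applies and its upper bound is $O(1-a)$ as $a\to1$. □

The symmetric bound thus cannot follow the optimal error to zero as the passband shrinks. This loss comes from the constraints, so no improvement of the iteration used to minimize (6) can remove it.

### 4.3 Other weights

A scalar weight that violates (12) can be handled by spending states on the offending factor alone.

**Proposition 2.** Let Assumption 2 hold, and let $w=w_0w_1$ with minimum-phase factors, where $w_0$ satisfies (12) and $w_1$ has order $d$. For every $r<n$, there is a real stable model of order at most $r+d\min(m,p)$ whose weighted error is at most $2\sum_{k>r}\tau_k$. □

The choice $w_0=1$ is always available. It is a form of the familiar partial-fraction technique (cf. Latham and Anderson, 1985; Zhou, 1995). What Theorem 3 adds is that $w_0$ costs no states.

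For a minimal plant with square matrix weights, suppose that a minimum-phase $v$ satisfies (12) and
$$\bar\sigma(W_o)\bar\sigma(W_i)\le|v|\le\kappa\,\underline\sigma(W_o)\underline\sigma(W_i)\quad\text{on }\mathbb T .$$
Comparing the two weighted norms shows that the model built for $v$ has $\gamma_e\le2\kappa(n-r)\gamma_r^\star$.

### 4.4 Continuous-time plants

As in Anand and Sandberg (2025), we use the bilinear map $s=\omega_0(z-1)/(z+1)$ with $\omega_0>0$. It preserves order, stability, infinity norms and Hankel singular values, so Theorem 2 applies to the transformed data.

For Theorem 3, let $(A_c,B_c,C_c)$ be a stable minimal CT plant, and let $w(s)$ be a minimum-phase scalar weight with
$$-\frac{d}{d\omega}\arg w(j\omega)\le\frac{\omega_0}{\omega_0^2+\omega^2}\qquad\text{for all }\omega .$$
Since $d\omega/d\theta=(\omega_0^2+\omega^2)/(2\omega_0)$, the transformed weight satisfies (12) with $a=0$. The function $fG$ corresponds to $w(-s)G(s)$. Mapping (10) back therefore gives a stable CT model that satisfies (14), with $\tau_k=\sigma_k(A_c,w(-A_c)B_c,C_c)$.

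## 5. Numerical examples

Both examples can be checked by hand.

**Example 1.** Let $G(z)=4z^{-1}+2z^{-2}$, $W_o=1$ and $W_i(z)=1-\frac12z^{-1}-\frac18z^{-2}$. Condition (12) holds with $a=0$, because
$$|f|^2(1-2g)=\tfrac{45}{64}-\tfrac14\cos\theta+\tfrac14\cos2\theta>0 .$$
With $A=\begin{bmatrix}0&0\\1&0\end{bmatrix}$, $B=[1\;\;0]^T$ and $C=[4\;\;2]$, formula (13) gives
$$R=\begin{bmatrix}1&-1/2\\0&1\end{bmatrix},\quad N=\begin{bmatrix}16&6\\8&4\end{bmatrix},\quad RN^T=\begin{bmatrix}13&6\\6&4\end{bmatrix}.$$
Neither Gramian is symmetric, and $(\tau_1,\tau_2)=(4,1)$. Taking $V=[2\;\;1]^T$ yields
$$G_1(z)=\frac{25}{6z-2},\qquad G(z)-G_1(z)=-\frac{(z-2)^2}{z^2(6z-2)}.$$
The weighted error peaks at $z=-1$ with the value $99/64$, inside the interval $[1,2]$ given by (14). □

**Example 2.** An unbounded gap also arises with $K=0$. Let $G(z)=1/(z-c)$ with $0<c<1$, and let $W_i(z)=1-cz^{-1}$, $W_o=1$ and $r=0$. Truncation gives $\gamma_e=1$. Since $\tau_1=1$, Theorem 3 gives the bound $2$ for every $c$.

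With $B=C=1$ and $\mu=\nu=\bar z$, inequality (8) at $z=-1$ forces $R>(1+c)/2$, and (9) at $z=1$ forces $N>1/(2(1-c))$. Hence every bound (6) exceeds $\sqrt{(1+c)/(1-c)}$, which is more than $14$ at $c=0.99$. □

## 6. Conclusions

The error bound of FW extended balanced truncation does not require symmetric or block-diagonal Gramians. For nonvanishing scalar weights that satisfy (12), nonsymmetric Gramians give the same two-sided guarantee as in the unweighted problem, and both the factor two and the half-sample threshold are sharp. For general matrix weights the best new bound is never worse than the symmetric one, but we have not shown it to be close to $\gamma_r^\star$. A matrix analogue of (12) remains to be found.

## Appendix A. Proof of Theorem 1

Fix $z\in\mathbb T$. Multiply (4) on the left by $[I,\,-zI,\,-\tilde B]$ and on the right by its adjoint. Treat (5) likewise with $[-\bar zI,\,I,\,-\tilde C^T]$. Both factors have full row rank, and $\tilde P$ and $\tilde Q$ cancel, leaving
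$$\mathrm{He}\big(\bar z(zI-\tilde A)\tilde R\big)\succ\tilde B\tilde B^T,\qquad \mathrm{He}\big(\bar z\tilde N(zI-\tilde A)\big)\succ\tilde C^T\tilde C. \tag{A.1}$$
Define the full-rank matrices
$$X=\begin{bmatrix}0&BC_i(zI-A_i)^{-1}&I\end{bmatrix},\qquad Y=\begin{bmatrix}(zI-A_o)^{-1}B_oC\\0\\I\end{bmatrix}.$$
By (3), $X\tilde B=BW_i(z)$ and $\tilde CY=W_o(z)C$. Moreover, both $X(zI-\tilde A)$ and $(zI-\tilde A)Y$ have the blocks $0,0,zI-A$. Since $\tilde R_{32}=0$ and $\tilde N_{13}=0$,
$$X(zI-\tilde A)\tilde RX^*=(zI-A)\tilde R_{33},\qquad Y^*\tilde N(zI-\tilde A)Y=\tilde N_{33}(zI-A).$$
Applying these two congruences to (A.1) gives (8) and (9). ∎

## Appendix B. Proof of Theorem 2

*Step 1: a consequence of (8).* For $x\in\mathbb C^n\setminus\{0\}$, (8) gives $z\,x^*Rx\ne x^*ARx$ for every $z\in\mathbb T$. Thus $|x^*Rx|-|x^*ARx|$ never vanishes on the connected set $\mathbb C^n\setminus\{0\}$. It is nonnegative at a left eigenvector of $A$. Hence
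$$|x^*ARx|<|x^*Rx|\qquad\text{for all }x\ne0. \tag{B.1}$$
In particular $x^*Rx\neq0$ for $x\ne0$, and $R$ is invertible.

*Step 2: triangular balancing.* Choose an invertible $S_0$ whose first $r$ columns span the range of $V$, such that $S_0^{-1}RN^TS_0$ is upper triangular. Label its diagonal $\lambda_1,\dots,\lambda_n$.

By Step 1, every principal submatrix of $R'=S_0^{-1}RS_0^{-*}$ is invertible. Gaussian elimination starting from the last index therefore gives $R'=T_1T_2^*$, with $T_1,T_2$ invertible and upper triangular. Put
$$S=S_0T_2,\qquad \check A=S^{-1}AS,\qquad \check R=S^{-1}RS^{-*},\qquad \check N=S^*NS.$$
Then $\check R=T_2^{-1}T_1$ is upper triangular. So is $\check R\check N^*=S^{-1}RN^TS$, whose diagonal is still $\lambda_1,\dots,\lambda_n$. Consequently $\check N$ is lower triangular, and $|\check R_{kk}\check N_{kk}|=|\lambda_k|$.

A change of basis in the range of $V$ changes (10) by a similarity, so we may take $V$ to be the first $r$ columns of $S$. Let $A_k,R_k,N_k$ be the leading $k\times k$ blocks of $\check A,\check R,\check N$, and let $U_1$ be the first $r$ rows of $S^{-1}$. From $RS^{-*}=S\check R$ we get $RU_1^*=VR_r$, that is, $V^*R^{-T}=R_r^{-*}U_1$. As $U_1V=I$, the matrix $U$ is well defined and equals $U_1$. In particular, the two meanings of $A_r$ agree.

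*Step 3: stability.* Suppose $v^*A_k=\lambda v^*$ with $v\ne0$. Apply (B.1) to $x=S^{-*}\begin{bmatrix}v\\0\end{bmatrix}$. The leading block of $\check A\check R$ is $A_kR_k$, so $|\lambda|\,|v^*R_kv|<|v^*R_kv|$. Hence every $A_k$ is Schur stable.

*Step 4: the error.* Following Enns (1984), we remove one state at a time. Fix $z\in\mathbb T$. Let $M_k=zI-A_k$, let $\mathcal B_k$ be the first $k$ rows of $S^{-1}B_K(z)$, and let $\mathcal C_k$ be the first $k$ columns of $CS$. Put
$$F_k=D-CK+\mathcal C_kM_k^{-1}\mathcal B_k,\qquad F_0=D-CK.$$
Then $F_n=G(z)$. Also $F_r=G_r(z)$, because $\mathcal B_r=B_r+M_rUK$.

Transform (8) and (9) to the new coordinates and take leading blocks. By triangularity,
$$\mathrm{He}(\mu M_kR_k)\succ\mathcal B_kW_iW_i^*\mathcal B_k^*,\qquad \mathrm{He}(\nu N_kM_k)\succ\mathcal C_k^*W_o^*W_o\mathcal C_k. \tag{B.2}$$
Write $M_k=\begin{bmatrix}M_{k-1}&m_{12}\\m_{21}&m_{22}\end{bmatrix}$, and define
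$$x^*=\begin{bmatrix}-m_{21}M_{k-1}^{-1}&1\end{bmatrix},\quad y=\begin{bmatrix}-M_{k-1}^{-1}m_{12}\\1\end{bmatrix},\quad \delta=m_{22}-m_{21}M_{k-1}^{-1}m_{12}.$$
For $k=1$ this means $x=y=1$ and $\delta=M_1$. By Step 3, $\delta\ne0$, and block inversion gives
$$F_k-F_{k-1}=\delta^{-1}\,\mathcal C_ky\,x^*\mathcal B_k .$$
With $e_k$ the last unit vector, $x^*M_k=\delta e_k^T$ and $M_ky=\delta e_k$. Triangularity then yields
$$x^*M_kR_kx=\delta\check R_{kk},\qquad y^*N_kM_ky=\delta\check N_{kk}.$$
So (B.2) implies
$$|x^*\mathcal B_kW_i|^2\le2|\mu\delta\check R_{kk}|,\qquad |W_o\mathcal C_ky|^2\le2|\nu\delta\check N_{kk}|.$$
Multiplying these inequalities and using $|\mu\nu|\le1$, we obtain
$$\bar\sigma\big(W_o(F_k-F_{k-1})W_i\big)\le2|\lambda_k|^{1/2}.$$
Summing over $k>r$ proves (11). ∎

## Appendix C. Proof of Theorem 3

*Step 1: a function with nonnegative real part.* The function $h$ is analytic and zero-free on the closed disc, so $\phi(\theta)=\arg h(e^{j\theta})$ can be chosen smooth and $2\pi$-periodic. Since $f=\bar w$ on $\mathbb T$, (12) gives
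$$\phi'(\theta)=g(\theta)+\frac12-\frac{1-a^2}{2|e^{j\theta}-a|^2}\le\frac12 .$$
This says that $z/h(z)$ is starlike of order $1/2$. The inequality needed below is a classical property of such functions (Ruscheweyh and Sheil-Small, 1973), which we verify directly.

Fix $z=e^{j\theta}$ and define $q$ by
$$\frac{h(\zeta)}{h(z)}=\tfrac12(1+\bar z\zeta)+(1-\bar z\zeta)\,q(\zeta). \tag{C.1}$$
The singularity at $\zeta=z$ is removable, so $q$ is analytic on the closed disc. For $\zeta=ze^{ju}$ with $0<u<2\pi$, the quotient $(1+\bar z\zeta)/(1-\bar z\zeta)$ is imaginary, and $(1-\bar z\zeta)^{-1}=je^{-ju/2}/(2\sin(u/2))$. Hence
$$\mathrm{Re}\,q(\zeta)=\frac{|h(\zeta)|}{|h(z)|}\,\frac{\sin\psi(u)}{2\sin(u/2)},\qquad \psi(u)=\frac u2-\phi(\theta+u)+\phi(\theta).$$
The function $\psi$ is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(2\pi)=\pi$. Thus $\mathrm{Re}\,q\ge0$ on $\mathbb T$, and $\mathrm{Re}\,q>0$ on some arc.

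*Step 2: passing to matrices.* Expanding in power series shows that, with $\zeta=e^{jt}$,
$$q(A)P=\frac1{2\pi}\int_0^{2\pi}q(\zeta)(I-\bar\zeta A)^{-1}\hat B\hat B^T(I-\bar\zeta A)^{-*}\,dt,$$
$$Qq(A)=\frac1{2\pi}\int_0^{2\pi}q(\zeta)(I-\bar\zeta A)^{-*}C^TC(I-\bar\zeta A)^{-1}\,dt.$$
The realization $(A,\hat B,C)$ is minimal. So for $x\ne0$, neither $x^*(I-\bar\zeta A)^{-1}\hat B$ nor $C(I-\bar\zeta A)^{-1}x$ vanishes on an arc. Step 1 now gives
$$\mathrm{He}(q(A)P)\succ0,\qquad \mathrm{He}(Qq(A))\succ0 .$$

*Step 3: the Gramian inequalities.* Put $E=I-\bar zA$ and $\eta=\bar z/\overline{h(z)}$. By (C.1),
$$h(A)/h(z)=\tfrac12(I+\bar zA)+Eq(A).$$
The matrix $h(A)$ is real, and the two Lyapunov equations give
$$\begin{aligned}\mathrm{He}\big(\eta(zI-A)R\big)&=P-APA^T+E\,\mathrm{He}(q(A)P)\,E^*\succ\hat B\hat B^T,\\ \mathrm{He}\big(\eta N(zI-A)\big)&=Q-A^TQA+E^*\,\mathrm{He}(Qq(A))\,E\succ C^TC.\end{aligned}$$
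For $K=-a\hat B$ we have $B_K(z)=(1-az)\hat B$. Hence (8) and (9) hold with
$$\mu=\eta\,|1-az|^2|w_i(z)|^2,\qquad \nu=\eta\,|w_o(z)|^2,$$
and $|\mu\nu|=|1-az|^2|f(z)|^2/|h(z)|^2=1$.

*Step 4: the eigenvalues.* The matrix $RN^T=P\cdot h(A)^TQh(A)$ is a product of two real positive definite matrices, so it has a real eigenbasis. It is similar to $h(A)Ph(A)^T\,Q$. Here $h(A)Ph(A)^T$ is the reachability Gramian of $(A,h(A)\hat B)=(A,f(A)B)$. The eigenvalues are therefore $\tau_k^2$, and (14) follows from Theorem 2 and (7). ∎

## Appendix D. Proof of Theorem 4

Theorem 3 gives $c_r(1/2)\le2$. It remains to prove the lower bounds.

*The case $r=0$.* Let $\alpha=2\bar g\ge1$ and $b,c\in(0,1)$. Take $G(z)=1/(z-c)$ and $f(z)=(1-bz)^\alpha$. Then $g=\mathrm{Re}(zf'/f)<\bar g$ on $\mathbb T$, and $\tau_1=f(c)/(1-c^2)$. A real constant cannot change the imaginary part of $G$, so for $0<\theta<\pi$,
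$$\frac{\gamma_0^\star}{\tau_1}\ge\frac{|f(e^{j\theta})|\sin\theta}{|e^{j\theta}-c|^2}\cdot\frac{1-c^2}{f(c)}. \tag{D.1}$$
As $b\to1$, the right side tends to
$$\frac{|1-e^{j\theta}|^\alpha\sin\theta}{|e^{j\theta}-c|^2}\,(1+c)(1-c)^{1-\alpha}.$$
Now let $c\to1$. For $\alpha>1$ the limit is infinite. For $\alpha=1$ it is $2\cos(\theta/2)$, which tends to $2$ as $\theta\to0$.

If $f$ is not rational, replace it, for fixed $b$ and $c$, by a Taylor polynomial of high degree. This polynomial has no zeros in the closed disc, retains $g<\bar g$, and changes the right side of (D.1) arbitrarily little.

*The case $r\ge1$.* Fix one of these plants with its rational weight, and let $G_L=\mathrm{diag}(Lz^{-r},G)$. This plant has order $r+1$, and $\tau_{r+1}(G_L)=\tau_1(G)$ for large $L$. It suffices to show that
$$\liminf_{L\to\infty}\gamma_r^\star(G_L)\ge\gamma_0^\star(G).$$
Let $F$ be a real stable model of order at most $r$ whose weighted error for $G_L$ is at most $\gamma_0^\star(G)$. As $|w|$ is bounded away from zero, $\|G_L-F\|_\infty\le\beta$ with $\beta$ independent of $L$.

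Let $H_{kl}$ be the Hankel operator of the entry $F_{kl}$. Then $\|H_{12}\|,\|H_{21}\|\le\beta$, and the $r$-th singular value of $H_{11}$ is at least $L-\beta$. For $L>\beta$, both $H_{11}$ and the whole Hankel operator of $F$ therefore have rank $r$. With $H_{11}^+$ the pseudoinverse, it follows that
$$H_{22}=H_{21}H_{11}^+H_{12},\qquad \|H_{22}\|\le\beta^2/(L-\beta).$$
Theorem 3 with unit weights and reduced order zero gives $\|F_{22}-F_{22}(\infty)\|_\infty\le2r\|H_{22}\|$. The weighted error in the $(2,2)$ entry is thus at least $\gamma_0^\star(G)-O(1/L)$, uniformly in $F$. ∎

## Appendix E. Proof of Proposition 1

(a) The function $\Phi(\zeta)=\mathrm{He}((I-\zeta A)R)$ is real-affine in $\zeta$. It is positive definite on $\mathbb T$, hence on the closed disc. With $B_0=BW_i(z_0)$, we also have $\Phi(\bar z_0)\succ B_0B_0^*$.

Any $\zeta$ with $|\zeta|=1/2$ can be written as $\frac14\bar z_0+\frac34\zeta'$ with $|\zeta'|\le1$. So $\Phi(\zeta)\succeq\frac14B_0B_0^*$, and by congruence
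$$\mathrm{He}\big(R(I-\zeta A)^{-*}\big)\succeq\tfrac14(I-\zeta A)^{-1}B_0B_0^*(I-\zeta A)^{-*}.$$
Averaging over $|\zeta|=1/2$ gives $R\succeq P_0/8$, where $P_0$ is the reachability Gramian of $(A/2,B_0)$. Dually, $N\succeq Q_0/8$, where $Q_0$ is the observability Gramian of $(A/2,W_o(z_1)C)$. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor, which proves (a).

(b) The lower bound is (a) with $z_0=1$. It is positive because $(A/2,B,C)$ is minimal. The group delay of $z/(z-a)$ equals the right side of (12) minus $1/2$, so the weight satisfies (12). Finally, with $f_0(z)=w_0(1/z)$,
$$f(A)=(1-a)(I-aA)^{-1}f_0(A)=O(1-a),$$
so every $\tau_k$ is $O(1-a)$. ∎

## Appendix F. Proof of Proposition 2

Write $w_1(1/z)=u(z)/v(z)$, where $u$ and $v$ are real polynomials of degree at most $d$ without zeros in the closed disc. The polynomial $u^\#(z)=z^du(1/z)$ has degree $d$ and all its zeros in the open disc. Hence $\chi=v/u^\#$ is proper and stable, and $|\chi w_1|=1$ on $\mathbb T$.

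Let $G'(z)=C(zI-A)^{-1}u^\#(A)v(A)^{-1}B$. Then $u^\#G-vG'$ is a polynomial. Apply Theorem 3 with weight $w_0$ to a minimal realization of $G'$ to obtain $G'_r$, taking $G'_r=G'$ if the order of $G'$ is at most $r$. Put
$$F=G-\chi(G'-G'_r)=\begin{bmatrix}G-\chi G'&\chi I\end{bmatrix}\begin{bmatrix}I\\G'_r\end{bmatrix}.$$
The first factor is proper, has $p$ rows, and has common denominator $u^\#$. So $F$ is stable and has order at most $r+dp$. Factoring on the other side gives the bound $r+dm$.

The weighted error of $F$ equals $\|w_0(G'-G'_r)\|_\infty$. The weighted Hankel singular values of $G'$ for the weight $w_0$ are the singular values of the Hankel operator of $\Theta fG$, where $\Theta=u^\#/u$ is a finite Blaschke product. That operator is the Hankel operator of $fG$ composed with the isometry of multiplication by $\Theta$. Its singular values are therefore at most $\tau_k$, and (14) completes the proof. ∎
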